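# Limits of Generalized Prediction-Powered Inference, with Application to Choosing a Classification Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized prediction-powered inference improves a regular asymptotically linear estimator by adding to its output a correction computed from features and predictions. We show that this strategy breaks down for a basic estimator that is not asymptotically linear: the threshold that maximizes the empirical accuracy of a continuous score. We consider smooth monotone families of distributions with a common feature distribution, and compare asymptotic mean squared errors averaged over the family.

First, with $n$ labels, adding a linear combination of $o(n^{1/3})$ label-free statistics yields no gain, even with oracle weights. Second, any procedure that uses the labels only through the empirical threshold gains at most a universal factor $\gamma^*<14.1$. This holds however accurate the fixed prediction model is, and however large the unlabeled sample. We express $\gamma^*$ in terms of Brownian motion with parabolic drift, and show that it cannot be lowered. Third, in an explicit family whose predictions err with probability $\epsilon$, even a label-free additive correction designed for the true distribution gains only $O(\epsilon^{-1/2})$.

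In the same family, given $n/\epsilon$ unlabeled observations, correcting the accuracy curve *before* maximizing it gains at least order $\epsilon^{-2/3}$. That estimator is minimax rate-optimal over a nonparametric class when $n\epsilon^2\ge1$.

## 1 Introduction

Suppose that we observe $n$ labeled pairs $(X_i,Y_i)$, together with $N$ unlabeled feature vectors from the same population, and that a pre-trained model $f$ predicts $Y$ from $X$. Let $Y$ be binary, and let $R$ be a score contained in $X$. Once $R$ has been evaluated, one must choose the threshold at which to act on it. Two examples are as follows.

> **Example 1:** A bank blocks transactions whose risk score exceeds a threshold. Confirming fraud requires an investigation, but a second model can cheaply predict what the investigation would find.
>
> **Example 2:** A laboratory must set the cutoff for an assay. Adjudicated diagnoses are scarce, while diagnoses predicted from medical records are plentiful.

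Prediction-powered inference (PPI) uses such predictions to reduce variance. The proposals of Angelopoulos et al. (2023a, 2023b) correct the criterion that defines an M-estimator. Zou, Witten and Williamson (2026) instead correct the *output* of an estimator $\hat\theta_n$, forming

$$
\hat\theta^{\rm PP}:=\hat\theta_n+\hat\omega\left(\hat\theta^f_{n+N}-\hat\theta^f_n\right). \tag{1}
$$

The superscript $f$ means that the estimator is rerun with $f(X_i)$ in place of $Y_i$, and the term in parentheses is called the rectifier. They analyze (1) for any regular asymptotically linear estimator (ALE), identify the best rectifier, and treat the true positive rate (TPR), the false positive rate (FPR), and the area under the curve.

Output corrections also appear in Chen and Chen (2000), Miao and Lu (2024), and Kluger et al. (2025). Since (1) can be computed for any estimator, Zrnic (2024) proposes it for arbitrary estimation problems. This leaves two questions.

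1. *Does (1) still reduce error when $\hat\theta_n$ is not an ALE?* The efficiency theory of Robins et al. (1994), Xu et al. (2025), and Lee and Kim (2026) concerns root-$n$ estimation. The empirical optimal threshold converges at rate $n^{-1/3}$.
2. *If not, can a better correction of the output repair it?* Minimax bounds, such as those of Su et al. (2026) for regression, do not separate output corrections from other procedures. Dorner et al. (2025) cap the gain for estimating accuracy at two, but only when the judge is no more accurate than the model under evaluation.

We answer both questions for the accuracy-maximizing threshold. The gain of a procedure is the factor by which it reduces asymptotic mean squared error, averaged over a smooth monotone family (Assumption 2.1). Our contributions are the following.

- The estimator (1) has no gain for any $f$ and any nonrandom weight, even one chosen by an oracle. The same holds for any $o(n^{1/3})$ label-free rectifiers used together (Theorem 3.1).
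- A label-free rectifier tailored to the true distribution gains $O(v^{-1/2})$, where $v$ is the fraction of label variance near the threshold that the features leave unexplained (Theorem 3.2).
- Our main result is that *every* function of $\hat\theta_n$ and the features gains at most a universal constant $\gamma^*$, and that this constant is sharp (Theorems 4.1 and 4.2).
- These limits come from correcting the output, and not from a lack of information. In an explicit family with enough unlabeled data, correcting the criterion beats all of these procedures by factors that diverge as the predictions improve (Theorem 5.1 and Corollary 5.2).

Section 2 describes the setting. Section 3 treats additive rectifiers, and Section 4 treats arbitrary post-processing. Section 5 considers correction of the criterion, and Section 6 concludes. Proofs are in the Appendix.

## 2 The optimal threshold of a binary classifier

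### 2.1 The target and its labeled-data estimator

We express the continuous score on its percentile scale, so that $R\sim\text{Unif}[0,1]$. Let $\eta(r):=\Pr(Y=1\mid R=r)$. The rule $I(R>\alpha)$ has accuracy

$$
\text{ACC}(\alpha)=\mathbb E[Y]\,\text{TPR}(\alpha)+\mathbb E[1-Y]\,(1-\text{FPR}(\alpha))=\mathbb E[Y]+\int_0^\alpha(1-2\eta(r))\,dr .
$$

The target $\theta_0$ is the maximizer of $\text{ACC}$, which for increasing $\eta$ solves $\eta(\theta_0)=1/2$. The labeled-data estimator $\hat\theta_n$ is the smallest maximizer over $[0,1]$ of

$$
M_n(\alpha):=\sum_{i=1}^n(1-2Y_i)\,I(R_i\le\alpha).
$$

This is the one-dimensional maximum score estimator of Manski (1975).

We write $\mathbf X:=(X_1,\dots,X_{n+N})$, and call a statistic *label-free* if it is a function of $\mathbf X$. Unless otherwise stated, $N$ is an arbitrary function of $n$.

### 2.2 Families of distributions

Our lower bounds hold within any family of the following kind, even for procedures that know the family.

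**Assumption 2.1** (Smooth monotone family). The distributions $\mathbb P_\theta$ of $(X,Y)$ are indexed by a compact interval $\Theta\subset(0,1)$ of positive length, and satisfy the following.

1. The distribution of $X$ does not depend on $\theta$, and $R\sim\text{Unif}[0,1]$.
2. For every $x$, the probability $\mu_\theta(x):=\mathbb P_\theta(Y=1\mid X=x)$ is continuous and nonincreasing in $\theta$.
3. The function $\eta_\theta(r):=\mathbb E[\mu_\theta(X)\mid R=r]$ is continuously differentiable on $\Theta\times[0,1]$, with $\partial_r\eta_\theta(r)>0$ and $\eta_\theta(\theta)=1/2$.

Thus the target under $\mathbb P_\theta$ is $\theta$. The assumption allows arbitrarily accurate predictions, as the following family shows.

**The $\epsilon$-family.** Fix $\epsilon\in(0,1/4]$, and let $\Theta=[1/2-\epsilon,1/2+\epsilon]$. Take $X=(R,F)$ and $f(X)=F\in\{0,1\}$, with $\Pr(F=1\mid R=r)=\eta^f(r):=1/4+r/2$. Set

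$$
\mathbb P_\theta(F=1,Y=0\mid R)=\frac\epsilon2+\frac{\theta-1/2}{4},\qquad
\mathbb P_\theta(F=0,Y=1\mid R)=\frac\epsilon2-\frac{\theta-1/2}{4}. \tag{2}
$$

Both quantities lie in $[\epsilon/4,3\epsilon/4]$, while $\eta^f\in[1/4,3/4]$, so (2) defines a distribution. We have $\eta_\theta(r)=1/2+(r-\theta)/2$ and $\mathbb P_\theta(Y\ne F\mid R)=\epsilon$, and Assumption 2.1 holds.

Throughout, $\Theta_n\subseteq\Theta$ is any sequence of intervals with $n^{1/3}|\Theta_n|\to\infty$. The *gain* of a procedure $\tilde\theta$ is

$$
G_n(\tilde\theta):=\frac{\int_{\Theta_n}\mathbb E_\theta[(\hat\theta_n-\theta)^2]\,d\theta}{\int_{\Theta_n}\mathbb E_\theta[(\tilde\theta-\theta)^2]\,d\theta}.
$$

One may take $\Theta_n=\Theta$. Shrinking intervals give local statements, in which the threshold is almost known in advance.

### 2.3 The limit process

Let $W$ be a standard two-sided Brownian motion, and define

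$$
V(a):=\operatorname*{argmax}_{t\in\mathbb R}\{W(t)-(t-a)^2\}.
$$

We use the following facts from Groeneboom (1989) and Groeneboom (2011, Lemmas 2.1, 2.3 and 2.4).

- For each $a$, the maximizer is almost surely unique.
- $V$ is a nondecreasing pure jump process, and $V(a)-a$ is stationary.
- The second moment is $\sigma_V^2:=\mathbb E[V(0)^2]\approx0.26356$.
- The expected number of jumps in an interval of length $a$ is $8\sigma_V^2a$.

Let $s(\theta):=\partial_r\eta_\theta(r)|_{r=\theta}$ and $b_n(\theta):=(ns(\theta)^2)^{-1/3}$. Under Assumption 2.1, $(\hat\theta_n-\theta)/b_n(\theta)$ converges in distribution to $V(0)$, as in Chernoff (1964) and Kim and Pollard (1990). Lemma A.2 records that

$$
b_n(\theta)^{-2}\,\mathbb E_\theta[(\hat\theta_n-\theta)^2]\to\sigma_V^2\quad\text{uniformly over }\theta\in\Theta. \tag{3}
$$

## 3 Limits of additive rectifiers

### 3.1 Rectifiers with oracle weights

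The rectifier in (1) is a single label-free statistic. We allow many such statistics, and let an oracle who knows $\theta$ choose their weights.

**Theorem 3.1** (No gain from label-free rectifiers). *Suppose that Assumption 2.1 holds. Let $\Delta_n\in\mathbb R^{d_n}$ be any square-integrable label-free statistic, where $d_n=o(n^{1/3}|\Theta_n|)$. Then, for any measurable weights $\omega_n:\Theta\to\mathbb R^{d_n}$,*

$$
\limsup_{n\to\infty}G_n\left(\hat\theta_n+\omega_n(\theta)^\top\Delta_n\right)\le1 .
$$

The error of $\hat\theta_n$ is essentially determined by observations within $O(n^{-1/3})$ of the true threshold. There are of order $n^{1/3}|\Theta_n|$ disjoint windows in which this threshold may lie. A single statistic can be appreciably correlated with the noise in only a bounded number of them.

**Remark 3.1.1.** Taking $d_n=1$ covers (1) for every $f$. By Minkowski's inequality, the conclusion also holds for estimated weights $\hat\omega$, provided that $\sup_\theta n^{2/3}\,\mathbb E_\theta[\{(\hat\omega-\omega_n(\theta))^\top\Delta_n\}^2]\to0$ for some $\omega_n$.

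### 3.2 The oracle rectifier

Theorem 2.1(iii) of Zou et al. (2026) finds the best rectifier of an ALE at a given distribution. The next result bounds the analogous optimum for the threshold. It involves no averaging over $\theta$.

**Theorem 3.2** (A square-root barrier). *Suppose that Assumption 2.1 holds, and fix $\theta\in\Theta$. Suppose that $r\mapsto4\,\mathbb E[\mathrm{Var}_\theta(Y\mid X)\mid R=r]$ is continuous at $r=\theta$, with value $v$. Then every sequence of real-valued label-free statistics $\Delta_n$, which may be chosen with knowledge of $\theta$, satisfies*

$$
\liminf_{n\to\infty}\,b_n(\theta)^{-2}\,\mathbb E_\theta\left[(\hat\theta_n+\Delta_n-\theta)^2\right]\ge c_0\sqrt v ,
$$

*where $c_0>0$ is an absolute constant.*

The square root comes from near ties. With probability at least of order $\sqrt v$, the accuracy curve has two separated peaks so close in height that the unpredictable part of the labels decides between them. The same scaling is familiar from the Gaussian noise sensitivity of sets (Borell, 1985).

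## 4 A sharp limit for arbitrary post-processing

Theorem 3.1 suggests a repair: let $\hat\theta_n$ select the window, and then compute a correction from the predictions inside it. We now bound every procedure of the form

$$
\tilde\theta=g_n(\hat\theta_n,\mathbf X), \tag{4}
$$

where $g_n$ is any measurable function. Define

$$
p(a):=\Pr(V(a)=V(0))\qquad\text{and}\qquad\gamma^*:=\frac{2\sigma_V^2}{\int_0^\infty a\,p(a)\,da}. \tag{5}
$$

**Theorem 4.1** (A universal bound on the gain). *Under Assumption 2.1, every sequence of procedures of the form (4) satisfies*

$$
\limsup_{n\to\infty}G_n(\tilde\theta)\le\gamma^*.
$$

*Moreover, $\gamma^*\le768\,\sigma_V^6<14.1$.*

The constant does not depend on the family, the features, the prediction model, or $N$. The next result shows that no smaller constant has this property.

**Theorem 4.2** (Sharpness). *For every $\gamma<\gamma^*$ and all sufficiently small $\epsilon$, there are procedures of the form (4) with $\liminf_n G_n(\tilde\theta)\ge\gamma$ in the $\epsilon$-family, with $\Theta_n=\Theta$.*

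To see why a universal limit exists, imagine that all of the sampling noise is revealed. An ALE equals the target plus noise to first order, so subtracting the noise recovers the target. The empirical threshold behaves differently: with the noise held fixed, it is a *step function* of $\theta$. Its value locates $\theta$ only within a step, whose length is of order $n^{-1/3}$. The best remaining guess is the midpoint of that step, and $\gamma^*$ is the gain of this guess.

The main work in the proof is to show that, with the required probability, the finite-sample steps are exactly flat (Lemma A.3). Weak convergence does not suffice, because $g_n$ could read $\theta$ from movements of $\hat\theta_n$ that vanish in the limit.

**Remark 4.1.** Theorems 2.2 and 2.4 of Groeneboom (2011) give the law of $V(0)$ and of the waiting time to the next jump. They therefore express (5) through Airy functions. We have not evaluated that expression numerically, and $14.1$ is only an upper bound on the sharp constant.

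## 5 Rectifying the accuracy curve

### 5.1 A rate-optimal estimator

For fixed $\alpha$, the empirical accuracy is an ALE, and (1) applies to it. With weight one, the result equals

$$
\check M(\alpha):=\frac2n\sum_{i=1}^n(f(X_i)-Y_i)\,I(R_i\le\alpha)+\frac1{n+N}\sum_{i=1}^{n+N}(1-2f(X_i))\,I(R_i\le\alpha),
$$

up to a term that does not involve $\alpha$. Let $\check\theta$ be the smallest maximizer of $\check M$ on $[0,1]$. This is the criterion-level correction of Angelopoulos et al. (2023a, 2023b), applied to the zero-one loss. Its analysis uses standard tools, and provides the benchmark for Sections 3 and 4.

Let $\mathcal P_\epsilon$ contain all distributions with $X=(R,F)$ and $f(X)=F\in\{0,1\}$ such that:

- $R\sim\text{Unif}[0,1]$ and $\Pr(Y\ne F\mid R)\le\epsilon$;
- all difference quotients of $\eta$ lie in $[1/4,3/4]$;
- $\eta(\theta_0)=1/2$ for some $\theta_0\in[1/4,3/4]$.

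This class contains the $\epsilon$-family.

**Theorem 5.1** (Minimax rate). *Let $\epsilon\le1/4$, $n\epsilon^2\ge1$, and $\nu:=\epsilon/n+1/(n+N)$. For absolute constants $c,C>0$,*

$$
c\,\nu^{2/3}\le\inf_{\tilde\theta}\sup_{\mathcal P_\epsilon}\mathbb E[(\tilde\theta-\theta_0)^2]\le\sup_{\mathcal P_\epsilon}\mathbb E[(\check\theta-\theta_0)^2]\le C\,\nu^{2/3},
$$

*where the infimum is over all estimators.*

When $N=0$, this rate is $n^{-2/3}$, which $\hat\theta_n$ attains by Lemma A.1. Our lower bounds therefore concern a starting estimator that is itself rate-optimal in the absence of unlabeled data.

### 5.2 Comparison of the procedures

**Corollary 5.2** (Gains in the $\epsilon$-family). *In the $\epsilon$-family, let $\Theta_n=\Theta$ and $N\ge n/\epsilon$. As $n\to\infty$ with $\epsilon$ fixed, the following bounds hold, with absolute constants $c,C>0$.*

| Procedure | Asymptotic gain |
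|---|---|
| The estimator (1), with oracle weight | at most $1$ |
| Any function of $\hat\theta_n$ and $\mathbf X$ | at most $\gamma^*$, which is sharp as $\epsilon\to0$ |
| $\hat\theta_n$ plus a label-free rectifier tailored to $\theta$ | at most $C\epsilon^{-1/2}$ |
| The maximizer $\check\theta$ of the rectified curve | at least $c\,\epsilon^{-2/3}$ |

In this same setting, (1) with weight one estimates $\text{ACC}(\alpha)$ without bias and with variance $O(\epsilon/n)$. The labeled-data variance is of order $1/n$. Thus the same predictions and the same recipe gain at least order $1/\epsilon$ for the height of the accuracy curve, and nothing for the location of its peak.

## 6 Discussion

We have shown that asymptotic linearity cannot simply be removed from the framework of Zou et al. (2026). For the optimal threshold, the output of the estimator lacks information that no correction based on features can restore. In practice, one should rectify the performance curve first and choose the threshold afterwards.

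Our results have several restrictions. The asymptotic bounds hold the distributions, and hence the prediction accuracy, fixed as $n$ grows. They concern mean squared error without covariate shift. They do not cover point estimates that average over resampled or reweighted labels. We have also not shown that the order $\sqrt v$ in Theorem 3.2 is attained.

Finally, Lemma A.3 uses the fact that empirical accuracy moves by steps of equal size. Youden's cutoff and multivariate maximum score estimators would require further arguments, and it would be interesting to determine their sharp constants.

## Appendix A: Proofs of main results

The constant $C$ may change from line to line. Except in Lemma A.1 and Sections A.6–A.7, it may depend on the family.

### A.1 Preliminaries

The first two lemmas are versions of standard cube-root arguments, with the uniformity that we need.

**Lemma A.1** (Tail bound). *Suppose that $R\sim\text{Unif}[0,1]$, $f(X)\in[0,1]$, and $\mathbb E[(Y-f(X))^2\mid R]\le\epsilon$. Suppose also that $(2\eta(r)-1)/(r-\theta_0)\ge\kappa>0$ for $r\ne\theta_0$. Then, with $\nu=\epsilon/n+1/(n+N)$, for all $x>0$,*

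$$
\Pr(|\check\theta-\theta_0|\ge x)\le\frac{C\nu}{\kappa^2x^3}\qquad\text{and}\qquad\Pr(|\hat\theta_n-\theta_0|\ge x)\le\frac{C}{\kappa^2nx^3}.
$$

*Proof.* Let $D(\alpha):=\check M(\alpha)-\check M(\theta_0)$. Then

$$
\mathbb E[D(\alpha)]=-\int_{\theta_0}^\alpha(2\eta(r)-1)\,dr\le-\kappa(\alpha-\theta_0)^2/2.
$$

Consider $k$ i.i.d. pairs $(R_i,Z_i)$ with $\mathbb E[Z^2\mid R]\le\sigma^2$. Symmetrize, and apply Doob's $L^2$ inequality to the Rademacher sum ordered by $R_i$, conditionally on the data. This gives

$$
\mathbb E\sup_{0\le y\le x}\left|\frac1k\sum_{i=1}^kZ_iI(\theta_0<R_i\le\theta_0+y)-\mathbb E[Z\,I(\theta_0<R\le\theta_0+y)]\right|^2\le\frac{16\sigma^2x}{k},
$$

and likewise to the left of $\theta_0$. Applying this to both sums in $\check M$ yields

$$
\mathbb E\sup_{|\alpha-\theta_0|\le x}|D(\alpha)-\mathbb ED(\alpha)|^2\le C\nu x.
$$

Since $D(\check\theta)\ge0$, the event $2^jx\le|\check\theta-\theta_0|<2^{j+1}x$ forces the supremum of $|D-\mathbb ED|$ over radius $2^{j+1}x$ to be at least $\kappa4^jx^2/2$. By Markov's inequality, it has probability at most $C\nu\kappa^{-2}8^{-j}x^{-3}$. Summing over $j\ge0$ proves the first bound.

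For the second, take $f\equiv1/2$ and $\epsilon=1/4$, so that $\check\theta=\hat\theta_n$. ∎

**A coupling.** Under Assumption 2.1, let $U_1,\dots,U_n$ be i.i.d. uniform and independent of $\mathbf X$. Put

$$
Y_i^\theta:=I(U_i\le\mu_\theta(X_i)).
$$

For every $\theta$, the data $(\mathbf X,Y_1^\theta,\dots,Y_n^\theta)$ have the correct distribution under $\mathbb P_\theta$. Write $M_n^\theta$ and $\hat\theta_n(\theta)$ for the resulting criterion and estimator, and let $T_\theta:=(\hat\theta_n(\theta)-\theta)/b_n(\theta)$. Lemma A.1 gives

$$
\sup_{n,\theta}\Pr(|T_\theta|\ge x)\le Cx^{-3}. \tag{6}
$$

Order the labeled observations by score, and set $R_{(0)}:=0$. Define

$$
S_k^\theta:=\sum_{i\le k}(1-2Y^\theta_{(i)}),\qquad 0\le k\le n,
$$

and let $K_\theta$ be the smallest maximizer of this walk. Then $\hat\theta_n(\theta)=R_{(K_\theta)}$. For $\theta<\theta'$, the difference $S^{\theta'}_k-S_k^\theta$ is nondecreasing in $k$. Hence $K_\theta$ is nondecreasing in $\theta$.

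Given $\mathbf R:=(R_1,\dots,R_n)$, the pairs $(X_{(i)},U_{(i)})$ are independent, and $Y^\theta_{(i)}$ has mean $\eta_\theta(R_{(i)})$. Call $\mathbf R$ *regular* if $\max_i|R_{(i)}-i/n|\le n^{-2/5}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbf R$ is regular with probability tending to one.

**Lemma A.2** (Local limit). *Fix $a\ge0$. Let $\theta_n\in\Theta$ be any sequence, write $b_n=b_n(\theta_n)$ and $m=nb_n$, and suppose that $\theta_n':=\theta_n+ab_n\in\Theta$. Define*

$$
Z_n(t):=m^{-1/2}\{M_n^{\theta_n}(\theta_n+b_nt)-M_n^{\theta_n}(\theta_n)\}.
$$

*(i) Conditionally on any sequence of regular $\mathbf R$, the process $Z_n$ converges in distribution to $W(t)-t^2$, in the topology of locally uniform convergence.*

*(ii) Unconditionally, $b_n^{-1}\big(\hat\theta_n(\theta_n)-\theta_n,\ \hat\theta_n(\theta'_n)-\theta_n\big)\xrightarrow{d}(V(0),V(a))$. Moreover, (3) holds.*

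*Proof.* Condition on a regular $\mathbf R$. Since $n^{3/5}=o(m)$, the number of scores between $\theta_n$ and $\theta_n+b_nt$ is $m(|t|+o(1))$, uniformly for bounded $t$. Since $s(\theta_n)b_n=m^{-1/2}$, uniform continuity of $\partial_r\eta$ gives

$$
1-2\eta_{\theta_n'}(\theta_n+b_nu)=-2m^{-1/2}(u-a+o(1)), \tag{7}
$$

uniformly for bounded $u$.

Taking $a=0$, we see that $Z_n$ is a sum of independent terms of size $m^{-1/2}$. Its mean tends to $-t^2$ and its variance tends to $|t|$, locally uniformly. The invariance principle for triangular arrays gives (i).

Define $Z_n'$ like $Z_n$, but with the labels $Y_i^{\theta_n'}$. The process $Z_n'-Z_n$ is nondecreasing. By (7), its mean tends to $2at$ and its variance is $O(m^{-1/2})$. It therefore converges to $2at$ in probability, locally uniformly. Thus $(Z_n,Z_n')$ converges jointly to $(W(t)-t^2,\ W(t)-t^2+2at)$, and this also holds unconditionally.

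We now use the argmax theorem (Kim and Pollard, 1990, Theorem 2.7). If the limit process is continuous, tends to $-\infty$, and has a unique maximizer, then tight maximizers converge in distribution to that maximizer. Its proof by almost sure representation gives convergence jointly with the processes. Tightness follows from (6), which proves the first claim of (ii).

By (6), the variables $T_\theta^2$ are uniformly integrable. Since $\theta_n$ was arbitrary, (3) follows. ∎

### A.2 Proof of Theorem 3.1

Work under the coupling, and let $\|\cdot\|$ denote the $L^2$ norm. Let $\Pi$ be the orthogonal projection onto the span of the coordinates of $\Delta_n$. This projection does not depend on $\theta$. For any weights,

$$
\mathbb E_\theta\left[(\hat\theta_n+\omega_n(\theta)^\top\Delta_n-\theta)^2\right]\ge b_n(\theta)^2\left(\|T_\theta\|^2-\|\Pi T_\theta\|^2\right).
$$

By (3), and because $b_n(\theta)\asymp n^{-1/3}$ uniformly, it suffices to show that

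$$
\frac1{|\Theta_n|}\int_{\Theta_n}\|\Pi T_\theta\|^2\,d\theta\to0. \tag{8}
$$

Fix $A\ge1$, and let $T_\theta^A$ be the smallest maximizer of $t\mapsto M_n^\theta(\theta+b_n(\theta)t)$ on $[-A,A]$. It equals $T_\theta$ when $|T_\theta|\le A$. Hence (6) gives

$$
\|T_\theta-T^A_\theta\|^2\le4\,\mathbb E[T_\theta^2\,I(|T_\theta|>A)]\le C/A .
$$

Take any sequence $\theta_n$, and condition on any sequence of regular $\mathbf R$. By Lemma A.2(i), $T^A_{\theta_n}$ converges in distribution to the almost surely unique maximizer of $W(t)-t^2$ on $[-A,A]$. That maximizer is symmetric about zero, and $|T^A_\theta|\le A$. Therefore

$$
\sup_\theta\big\|\mathbb E[T_\theta^A\mid\mathbf R]\big\|\to0.
$$

Put $\xi_\theta:=T_\theta^A-\mathbb E[T^A_\theta\mid\mathbf R]$, so that $\|\xi_\theta\|\le A$. Let $h_n:=3A\max_\theta b_n(\theta)$. Given $\mathbf R$, the variable $\xi_\theta$ has mean zero and depends only on observations with $|R_i-\theta|\le h_n/3$. Thus $\xi_\theta$ and $\xi_{\theta'}$ are orthogonal whenever $|\theta-\theta'|\ge h_n$.

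For any $e\in L^2$ with $\|e\|=1$, Bessel's inequality now gives

$$
\int_{\Theta_n}\mathbb E[e\,\xi_\theta]^2\,d\theta=\int_0^{h_n}\sum_{j:\ t+jh_n\in\Theta_n}\mathbb E[e\,\xi_{t+jh_n}]^2\,dt\le A^2h_n .
$$

Sum over an orthonormal basis of the range of $\Pi$, and combine the last three displays. The left side of (8) is at most

$$
\frac{3A^2d_nh_n}{|\Theta_n|}+o(1)+\frac CA .
$$

The first term tends to zero by hypothesis. Letting $n\to\infty$ and then $A\to\infty$ proves (8). ∎

### A.3 Proof of Theorem 3.2

We may assume that $v\in(0,1]$. Let $T_\theta'$ be computed from the same $\mathbf X$ and fresh uniforms $U'_i$. The normalized risk is at least

$$
\mathbb E[\mathrm{Var}(T_\theta\mid\mathbf X)]=\tfrac12\,\mathbb E[(T_\theta-T'_\theta)^2].
$$

Given $R_i=r$, the two versions of $1-2Y_i$ have covariance $4\,\mathrm{Var}(\mu_\theta(X)\mid R=r)$, which tends to $1-v$ as $r\to\theta$. Repeat the proof of Lemma A.2 with the bivariate invariance principle. This gives $(T_\theta,T_\theta')\xrightarrow{d}(V_1,V_2)$, where $V_j$ maximizes

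$$
\sqrt{1-v}\,W_0(t)+\sqrt v\,W_j(t)-t^2,
$$

and $W_0,W_1,W_2$ are independent standard two-sided Brownian motions. By Fatou's lemma, the lower limit of the normalized risk is at least $\frac12\mathbb E[(V_1-V_2)^2]=\mathbb E[\mathrm{Var}(V_1\mid W_0)]$.

**Isolating one Gaussian coordinate.** For a standard two-sided Brownian motion $B$, write $B=B^\perp+\xi_Bh$, where

$$
\xi_B:=\frac{B(1)-B(-1)}{\sqrt2},\qquad h(t):=\frac{\max(-1,\min(t,1))}{\sqrt2}.
$$

Then $\xi_B$ is standard normal and independent of $B^\perp$. Take $B=\sqrt{1-v}\,W_0+\sqrt v\,W_1$, and let $\mathcal G:=\sigma(W_0,W_1^\perp)$. The process $B^\perp$ is $\mathcal G$-measurable, and

$$
\mathbb E[\mathrm{Var}(V_1\mid W_0)]\ge\mathbb E[\mathrm{Var}(V_1\mid\mathcal G)].
$$

**Two competing peaks.** Let $Q(t):=B^\perp(t)-t^2$. Denote its maxima over $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$ by $Q_-$, $Q_0$ and $Q_+$. Define the event

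$$
E:=\{Q_0<\min(Q_-,Q_+),\ |Q_+-Q_-|\le1\}.
$$

We have $Q(-1)=Q(1)$. The variables $Q_+-Q(1)$ and $Q_--Q(1)$ are i.i.d., have unbounded support, and are independent of $Q$ on $[-1,1]$. Hence $\Pr(E)$ is a positive absolute constant.

On $E$, the process $Q+\xi h$ is maximized outside $[-1,1]$ for every real $\xi$. Put $x:=(Q_--Q_+)/\sqrt2$, so that $|x|\le1$ on $E$. Then $V_1\ge1$ if $\xi_B>x$, and $V_1\le-1$ if $\xi_B<x$. Therefore, on $E$,

$$
\mathrm{Var}(V_1\mid\mathcal G)\ge4q(1-q),\qquad q:=\Pr(\xi_B>x\mid\mathcal G).
$$

Since $(\xi_{W_0},\xi_{W_1})$ is independent of $B^\perp$,

$$
\mathbb E[q(1-q)\mid B^\perp]=\Pr(\xi<x<\xi'),
$$

where $x$ is held fixed and $\xi,\xi'$ are jointly standard normal with correlation $1-v$.

The variables $(\xi'-\xi)/2$ and $(\xi'+\xi)/2$ are independent, with variances $v/2$ and $1-v/2$. The event $\xi<x<\xi'$ occurs if the first exceeds $\sqrt v$ and the second lies within $\sqrt v$ of $x$. This has probability at least $c\sqrt v$, uniformly over $|x|\le1$ and $v\le1$. The theorem follows with $c_0=4c\Pr(E)$. ∎

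### A.4 Proof of Theorem 4.1

The next lemma counts pivotal labels, as in the argument behind Russo's (1981) formula.

**Lemma A.3** (Exact flatness). *In the setting of Lemma A.2,*

$$
\liminf_{n\to\infty}\Pr(K_{\theta_n}=K_{\theta_n'})\ge p(a).
$$

*Proof.* **Step 1: a bound for random walks.** Let $\zeta_1,\zeta_2,\dots$ be independent signs with $|\mathbb E\zeta_j|\le\beta<1$. We claim that, for every integer $l\ge0$,

$$
\Pr(\zeta_1+\dots+\zeta_j\le0\text{ for all }j\le l)\le2\beta+2(l+1)^{-1/2}. \tag{9}
$$

By monotone coupling, we may take the signs to be i.i.d. with mean $-\beta$. Prepending a step $-1$, which has probability at least $1/2$, gives a walk that is strictly negative for $l+1$ steps. By the ballot theorem, a walk of length $l+1$ that ends at $-z<0$ has this property with conditional probability $z/(l+1)$. So the left side of (9) is at most $2\,\mathbb E|\zeta_1+\dots+\zeta_{l+1}|/(l+1)$, which proves the claim.

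**Step 2: localization.** Let $(T,T')$ be the pair in Lemma A.2(ii), so that $T\le T'$. Fix $A\ge1$ and $\delta\in(0,1/4)$, and define

$$
E_n:=\{0<T'-T<\delta,\ |T|<A,\ |T'|<A\}.
$$

We will show that $\limsup_n\Pr(E_n)\le C\sqrt\delta$. In this proof, constants may depend on $A$ and $a$, but not on $\delta$.

Until Step 5, we condition on a regular $\mathbf R$ and take $n$ large. On $E_n$,

$$
K_{\theta_n}<K_{\theta_n'}\le K_{\theta_n}+2\delta m,
$$

and both indices are within $(A+1)m$ of $n\theta_n$. Moreover, for every index $j$ within $(A+4)m$ of $n\theta_n$ and every $\vartheta\in[\theta_n,\theta_n']$,

$$
|1-2\eta_\vartheta(R_{(j)})|\le\beta:=Cm^{-1/2}.
$$

For walks on these indices, run in either direction, the bound (9) is at most $C(l+1)^{-1/2}$ whenever $l\le m$.

**Step 3: pivotal labels.** As $\vartheta$ increases from $\theta_n$ to $\theta'_n$, each label switches at most once, from one to zero. For the indices above, a switch has probability

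$$
\eta_{\theta_n}(R_{(i)})-\eta_{\theta_n'}(R_{(i)})\le\beta.
$$

The switching times are independent and have no atoms, so they are almost surely distinct.

For the walk $S=S^\vartheta$, define

$$
L_i:=\max_{k<i}(S_k-S_{i-1}),\qquad H_i:=\max_{k\ge i}(S_k-S_i),
$$

and let $K_i^-$ and $K_i^+$ be the corresponding smallest maximizers. The pair $(L_i,K_i^-)$ depends only on labels before $i$. The pair $(H_i,K_i^+)$ depends only on labels after $i$.

When $Y_{(i)}=1$, the smallest maximizer of $S$ is $K_i^-$ if $L_i\ge H_i-1$, and is $K_i^+$ otherwise. When $Y_{(i)}=0$, it is $K_i^+$ if $H_i+1>L_i$, and is $K_i^-$ otherwise. Thus a switch of label $i$ moves the maximizer exactly when $H_i-L_i\in\{0,1\}$, and it then moves from $K_i^-$ to $K_i^+$.

On $E_n$, some switch moves the maximizer, and by monotonicity it moves it by at most $2\delta m$. Hence there is an $i$ within $(A+1)m$ of $n\theta_n$ that switches at a time $\vartheta$ for which the event

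$$
D_i(\vartheta):=\{K_i^-\ge i-2\delta m,\ \ K_i^+\le i+2\delta m,\ \ H_i-L_i\in\{0,1\}\}
$$

holds. The events $D_i(\cdot)$ are independent of observation $i$. Conditioning on its switching time gives

$$
\Pr(E_n)\le\sum_{|i-n\theta_n|\le(A+1)m}\beta\,\sup_{\vartheta\in[\theta_n,\theta_n']}\Pr(D_i(\vartheta)). \tag{10}
$$

**Step 4: the probability of being pivotal.** Suppose that $K_i^-=k=i-1-l$. Then the walk stays at or below $S_k$ for $\lfloor m\rfloor$ steps before $k$, and for $l$ steps after $k$. These two events are independent, so (9) gives

$$
\Pr(K_i^-\ge i-2\delta m)\le\sum_{0\le l\le2\delta m}Cm^{-1/2}(l+1)^{-1/2}\le C\sqrt\delta .
$$

Next, fix an integer $y\ge0$. If $H_i=y$, then $K_i^+$ is the first $k\ge i$ with $S_k-S_i=y$, and the walk does not exceed that level afterwards. Condition on this first hitting time, and apply (9) to the next $\lfloor m\rfloor$ steps. This gives

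$$
\Pr(H_i=y,\ K_i^+\le i+2\delta m)\le Cm^{-1/2}.
$$

The two sides of $i$ are independent, and only two values of $H_i$ are allowed given $L_i$. Hence $\Pr(D_i(\vartheta))\le C\sqrt\delta\,m^{-1/2}$. Substituting into (10),

$$
\Pr(E_n)\le Cm\cdot m^{-1/2}\cdot\sqrt\delta\,m^{-1/2}=C\sqrt\delta .
$$

**Step 5: conclusion.** Unconditionally,

$$
\Pr(T=T')\ge\Pr(T'-T<\delta,\ |T|<A,\ |T'|<A)-\Pr(E_n).
$$

By Lemma A.2(ii) and the portmanteau theorem for open sets,

$$
\liminf_n\Pr(T=T')\ge\Pr(V(a)=V(0),\ |V(0)|<A)-C\sqrt\delta .
$$

Let $\delta\to0$, and then $A\to\infty$. ∎

*Proof of Theorem 4.1.* Fix $\mathbf X$ and the uniforms $U_i$. The level sets of $\theta\mapsto K_\theta$ partition $\Theta_n$ into finitely many intervals. On each such interval $J$, the estimate $g_n(\hat\theta_n(\theta),\mathbf X)$ equals a constant $y$, and

$$
\int_J(y-\theta)^2\,d\theta\ge\frac{|J|^3}{12}=\frac12\iint_{\theta<\theta',\ \theta,\theta'\in J}(\theta'-\theta)\,d\theta\,d\theta'.
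$$

Summing over intervals and taking expectations gives the finite-sample bound

$$
\int_{\Theta_n}\mathbb E_\theta[(\tilde\theta-\theta)^2]\,d\theta\ge\frac12\iint_{\theta<\theta',\ \theta,\theta'\in\Theta_n}(\theta'-\theta)\Pr(K_\theta=K_{\theta'})\,d\theta\,d\theta'. \tag{11}
$$

Fix $A>0$. Obtain $\Theta_n'$ by deleting a piece of length $A\max_\theta b_n(\theta)$ from the right end of $\Theta_n$. For $0\le a\le A$, define

$$
p_n(a):=\inf_{\theta\in\Theta_n'}\Pr\left(K_\theta=K_{\theta+ab_n(\theta)}\right).
$$

This function is nonincreasing, and Lemma A.3 gives $\liminf_np_n(a)\ge p(a)$. After the substitution $\theta'=\theta+ab_n(\theta)$, the right side of (11) is at least

$$
\frac12\int_{\Theta_n'}b_n(\theta)^2\,d\theta\int_0^Aa\,p_n(a)\,da .
$$

Since $n^{1/3}|\Theta_n|\to\infty$, we have $\int_{\Theta'_n}b_n^2\big/\int_{\Theta_n}b_n^2\to1$. Fatou's lemma and (3) now give

$$
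\liminf_n\frac1{G_n(\tilde\theta)}\ge\frac1{2\sigma_V^2}\int_0^Aa\,p(a)\,da.
$$

Letting $A\to\infty$ proves the first claim.

For the second, $1-p(a)$ is at most the expected number of jumps of $V$ in $[0,a]$. Thus $p(a)\ge1-8\sigma_V^2a$, and

$$
\int_0^\infty a\,p(a)\,da\ge\frac1{6(8\sigma_V^2)^2}.
$$

It follows that $\gamma^*\le768\,\sigma_V^6\approx14.06$.

The integral in (5) is also finite. Indeed, $V(a)=V(0)$ implies $|V(0)|\ge a/2$ or $|V(a)-a|\ge a/2$, so that $p(a)\le2\Pr(|V(0)|\ge a/2)$. ∎

### A.5 Proof of Theorem 4.2

**The midpoint rule in the limit.** Give $C(\mathbb R)$ the topology of locally uniform convergence, and write $(\tau_uw)(t):=w(u+t)-w(u)$. Define

$$
J(w):=\{y\in\mathbb R:\ w(t)-t^2+2yt\le0\text{ for all }t\}.
$$

Expanding the square shows that $V(0)$ maximizes $W(t)-(t-a)^2$ exactly when $a\in V(0)+J(\tau_{V(0)}W)$. This set is a closed interval $[-\ell_-,\ell_+]$ containing zero.

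By uniqueness, monotonicity and stationarity, for $a,a'\ge0$,

$$
\Pr(\ell_+\ge a,\ \ell_-\ge a')=\Pr(V(-a')=V(a))=p(a+a').
$$

Writing $\Lambda:=\int_0^\infty a\,p(a)\,da$, we obtain

$$
\mathbb E[\ell_+^2]=\mathbb E[\ell_-^2]=2\Lambda,\qquad\mathbb E[\ell_+\ell_-]=\Lambda.
$$

Let $\psi_0(w)$ be the midpoint of $J(w)$ when this set is nonempty and bounded, and zero otherwise. The function $\psi_0$ is measurable, and

$$
\mathbb E\left[\{V(0)+\psi_0(\tau_{V(0)}W)\}^2\right]=\tfrac14\,\mathbb E[(\ell_+-\ell_-)^2]=\frac\Lambda2=\frac{\sigma_V^2}{\gamma^*}.
$$

Bounded continuous functions are dense in $L^2$ of any Borel probability measure on a metric space. Given $0<\gamma<\gamma^*$, we can therefore fix a bounded continuous $\psi:C(\mathbb R)\to\mathbb R$ with

$$
\mathbb E\left[\{V(0)+\psi(\tau_{V(0)}W)\}^2\right]<\sigma_V^2/\gamma. \tag{12}
$$

**The finite-sample rule.** In the $\epsilon$-family, $b_n=(4/n)^{1/3}$ for all $\theta$. Let $\Gamma_n$ linearly interpolate the values of

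$$
\alpha\mapsto(nb_n)^{-1/2}\sum_{i=1}^n2(\eta^f(R_i)-F_i)\,I(R_i\le\alpha)
$$

at $R_{(0)},\dots,R_{(n)}$, and extend it by constants to $\mathbb R$. Define

$$
\tilde\theta:=\hat\theta_n+b_n\,\psi\Big(t\mapsto\Gamma_n(\hat\theta_n+b_nt)-\Gamma_n(\hat\theta_n)\Big).
$$

This procedure has the form (4).

Fix $\epsilon$ and $\theta$, and write

$$
2(\eta^f(R)-F)=2(\eta_\theta(R)-Y)+2\{Y-F-\mathbb E_\theta[Y-F\mid R]\}.
$$

Given $R$, the last term has mean zero and variance at most $4\epsilon$. All conditional covariances are continuous in $R$. The bivariate version of the proof of Lemma A.2 therefore gives

$$
\big(T_\theta,\ \Gamma_n(\theta+b_n\,\cdot)-\Gamma_n(\theta)\big)\xrightarrow{d}\big(V(0),\ W+\rho W'\big).
$$

Here $\rho^2\le4\epsilon$, and $W'$ is a standard two-sided Brownian motion, possibly correlated with $W$.

The map $(u,w)\mapsto\tau_uw$ is continuous. By (6) and the boundedness of $\psi$,

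$$
b_n^{-2}\,\mathbb E_\theta[(\tilde\theta-\theta)^2]\to\mathbb E\left[\{V(0)+\psi(\tau_{V(0)}(W+\rho W'))\}^2\right]. \tag{13}
$$

Along any sequence of pairs $(\epsilon,\theta)$ with $\epsilon\to0$, we have $\rho W'\to0$ in probability in $C(\mathbb R)$. By Slutsky's lemma and uniform integrability, the right side of (13) then converges to the left side of (12). So, for all small $\epsilon$, it is below $\sigma_V^2/\gamma$ for every $\theta\in\Theta$.

The left side of (13) is bounded uniformly in $n$ and $\theta$. Integrating over $\Theta$ by dominated convergence, and using (3), gives $\liminf_nG_n(\tilde\theta)\ge\gamma$. ∎

### A.6 Proof of Theorem 5.1

For the upper bound, Lemma A.1 applies with $\kappa=1/2$. Hence

$$
\mathbb E[(\check\theta-\theta_0)^2]\le\nu^{2/3}+\int_{\nu^{1/3}}^\infty2x\cdot\frac{C\nu}{x^3}\,dx\le C\nu^{2/3}.
$$

For the lower bound, start from the member of the $\epsilon$-family with $\theta=1/2$. Given $R$, the cells $(F,Y)=(1,0)$ and $(0,1)$ each have probability $\epsilon/2$. The other two cells each have probability at least $1/8\ge\epsilon/2$.

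For $\delta\le1/2$, let $\lambda(r):=(\delta-|r-1/2|)_+/4$, so that $\int\lambda^2=\delta^3/24$. Replacing $\eta$ by $\eta-\lambda$ keeps its slopes in $[1/4,3/4]$, and moves the threshold to $1/2+\delta/3$. We realize this change in two ways, neither of which alters $\Pr(Y\ne F\mid R)$.

1. Take $\delta=(\epsilon/n)^{1/3}$, which is at most $\epsilon$ because $n\epsilon^2\ge1$. Move conditional mass $\lambda/2$ from $(1,1)$ to $(1,0)$, and $\lambda/2$ from $(0,1)$ to $(0,0)$. The law of $X$ is unchanged. The $\chi^2$ divergence per labeled observation is at most $(2/\epsilon)\int\lambda^2=1/(12n)$.

2. Take $\delta=(n+N)^{-1/3}/2$. Move conditional mass $\lambda$ from $(1,1)$ to $(0,0)$. Even if every label were revealed, the $\chi^2$ divergence per observation would be at most $16\int\lambda^2=1/(12(n+N))$.

Both alternatives belong to $\mathcal P_\epsilon$. In each case, the Kullback–Leibler divergence between the laws of the data is at most $1/12$. By Pinsker's inequality, their total variation distance is below $1/2$.

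Le Cam's two-point argument then bounds the minimax risk below by $(\delta/6)^2/4$. The larger of the two values of $\delta$ gives the bound $c\,\nu^{2/3}$. ∎

### A.7 Proof of Corollary 5.2

The first row is Theorem 3.1 with $d_n=1$. The second row follows from Theorems 4.1 and 4.2.

For the third row, let $e(X):=\mathbb P_\theta(Y\ne F\mid X)$. By (2), $e(X)\le3\epsilon\le3/4$ and $\mathbb E[e(X)\mid R]=\epsilon$. Hence

$$
4\,\mathbb E[\mathrm{Var}_\theta(Y\mid X)\mid R]=4\,\mathbb E[e(X)(1-e(X))\mid R]\ge\epsilon,
$$

and this function of $R$ is continuous. Apply Theorem 3.2 at each $\theta$, integrate using Fatou's lemma, and use (3).

For the last row, $N\ge n/\epsilon$ gives $\nu\le2\epsilon/n$. The claim follows from Theorem 5.1 and (3). ∎
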